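\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\share}{\operatorname{share}}

\title{Weighted Approval Voting with Intransitive Preferences:\\
Two Sharp Limits of Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study elections in which every vote is a tournament on $m$ candidates. A fixed function turns each vote into nonnegative weights, not all zero, and the candidates with the largest total weight win. For weights $0$ and $1$, Yang showed that approving the top cycle is monotonic, while approving the uncovered set or the Copeland set is not. We determine, in two senses, how selective a monotonic rule with arbitrary weights can be. First, for $m\ge 6$, all weight can be confined to candidates that reach everyone else within $k$ steps if and only if $k\ge 3$. Hence no choice of weights repairs any refinement of the uncovered set. Second, suppose that every vote has total weight one and that the weights are neutral or Condorcet consistent. Then the largest possible expected weight of the Copeland set of a uniformly random vote is $(\sqrt2-1+o(1))\sqrt{\ln m/m}$. The two limits are attained by two members of one family of rules, defined by Shapley values of domination games. These rules extend Plurality, are anonymous, neutral, consistent and monotonic, and satisfy the majority criterion.
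\end{abstract}

\noindent\textbf{Keywords:} approval voting; tournament solution; monotonicity; Shapley value

\section{Introduction}

Most voting rules expect a ranking or a set of approved candidates from each voter. Some voters can supply neither. A person who compares candidates on several criteria may have cyclic preferences, and so may a district or a committee that settles each comparison by majority. The vote is then a tournament. Yang~\cite{Yang} proposed to count such votes by \emph{$\pi$-Approval}: a tournament solution $\pi$ is applied to each vote, every selected candidate receives one point, and the candidates with the most points win. For the usual tournament solutions this rule is Plurality whenever the votes happen to be transitive.

\subsection{Motivation}

The weak point of $\pi$-Approval is monotonicity, the requirement that a winner keeps winning when voters change comparisons in its favor. Yang proved that the rule is monotonic for the top cycle, and that it is not for the uncovered set or the Copeland set. The top cycle, however, says very little about a vote. It may contain a candidate that needs $m-1$ steps to reach one of its rivals, and in almost all tournaments it contains all $m$ candidates~\cite{Moon}. A vote of the latter kind has no effect on the election. So the one monotonic rule among the three ignores almost every intransitive vote.

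Related conflicts are known for strategyproofness. Under Fishburn's preference extension, it rules out Pareto optimal majoritarian rules on five or more candidates~\cite{BG}, and together with mild further conditions it singles out the top cycle among pairwise rules~\cite{BL}. More generally, Brandt, Brill, Seedig and Suksompong~\cite{BBSS} ask how discriminating a tournament solution can be while it satisfies desirable axioms.

We ask how much of the conflict in Yang's model is caused by monotonicity itself. To find out, we let a vote give arbitrary nonnegative weights to the candidates. This is close to the most general way of counting votes consistently. By a theorem of Myerson~\cite{Myerson}, an anonymous and neutral rule on a finite set of ballots is such a scoring rule as soon as it satisfies reinforcement and a continuity condition. An important special case is that of \emph{split} votes, in which each voter divides exactly one point, for instance according to a randomized tournament solution.

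\subsection{Our Contribution}

We introduce a family of weighted rules and prove that it reaches two limits that no monotonic rule in the respective class can pass. Table~\ref{tab} gives an overview.

The simplest member of the family is easy to describe. List the candidates in random order, and stop as soon as every unlisted candidate is beaten by a listed one. The weight of a candidate is the probability that it is listed last. Adding these weights over all votes gives an extension of Plurality that is anonymous, neutral, consistent and monotonic, and satisfies the majority criterion (Theorem~\ref{thm:axioms}).

The first limit concerns \emph{who} receives weight. The rule above gives weight only to $3$-kings, the candidates that reach all others within three steps (Theorem~\ref{thm:three}). For $m\ge6$, no monotonic weighted rule gives weight only to $2$-kings, and the number six is optimal (Theorem~\ref{thm:two}). This impossibility assumes neither neutrality nor any normalization of the weights. It therefore covers every way of weighting, or of breaking ties in, the uncovered, Copeland, Slater, Markov, Banks, minimal covering, bipartisan and tournament equilibrium sets.

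The second limit concerns \emph{how much} weight a candidate can receive. Consider monotonic rules with split votes whose weights are neutral or Condorcet consistent. We prove that the largest expected weight that such a rule can give to the Copeland set of a uniformly random vote is
\[
(\sqrt2-1+o(1))\sqrt{\frac{\ln m}{m}} .
\]
The bound is attained by another member of the family, which has all the properties listed above and gives weight only to $4$-kings (Theorem~\ref{thm:share}). For neutral split votes we also show that no candidate at all can be singled out: the expected largest weight tends to zero (Theorem~\ref{thm:max}).

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
 & Achieved & Limit for monotonic rules\\
\midrule
Candidates with positive weight & only $3$-kings & not only $2$-kings, if $m\ge6$\\[2pt]
Weight of the Copeland set & $(\sqrt2-1-o(1))\sqrt{\ln m/m}$ & $(\sqrt2-1+o(1))\sqrt{\ln m/m}$\\[2pt]
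Largest weight & & $O(\ln\ln m/\sqrt{\ln m})$\\
\bottomrule
\end{tabular}
\caption{Overview of the results. The first row holds for arbitrary weights. The other rows give expectations for a uniformly random split vote. The second row assumes neutrality or Condorcet consistency, and the third assumes neutrality.}
\label{tab}
\end{table}

Our weights are the Shapley--Shubik indices~\cite{SS} of certain simple games. Shapley values of other games have been used to measure power in digraphs by van den Brink and Borm~\cite{BB} and by van den Brink~\cite{Brink}. Our basic tool, Lemma~\ref{lem:criterion}, is the weighted form of Yang's characterization of monotonic $\pi$-Approval~\cite[Theorem~2]{Yang}. The condition in that lemma is a cardinal relative of rank monotonicity for centrality measures~\cite{BLV}. For split votes it is stronger than the usual monotonicity of randomized tournament rules~\cite{SSW}, which only asks that winning a match does not lower one's own probability.

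\section{Preliminaries}

\textbf{Tournament.}
Fix a set $\C$ of $m\ge3$ candidates. A \emph{tournament} $T$ has exactly one arc between any two candidates. We write $a\succ b$, and say that $a$ \emph{beats} $b$ or is an \emph{inneighbor} of $b$, if the arc goes from $a$ to $b$. Deleting a candidate $b$ gives $T-b$. A \emph{source} beats all other candidates. A set $Y$ is \emph{dominating} if every candidate outside $Y$ is beaten by a member of $Y$. To \emph{strengthen} $a$ is to reverse some arcs that enter $a$, and to \emph{weaken} $a$ is to reverse some arcs that leave $a$.

\smallskip\noindent\textbf{Tournament Solution.}
A \emph{$k$-king} is a candidate from which every other candidate can be reached by a directed path of at most $k$ arcs. The $2$-kings are called \emph{kings} and form the \emph{uncovered set}. The $(m-1)$-kings form the \emph{top cycle}. The \emph{score} $s_x$ of $x$ is its outdegree, and the \emph{Copeland set} $CO(T)$ consists of the candidates of largest score. All solutions named in our description of Theorem~\ref{thm:two} are contained in the uncovered set~\cite{BBH}.

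\smallskip\noindent\textbf{Weighted Approval Voting.}
A \emph{weighting} $w$ maps every tournament $T$ on $\C$ to a nonzero vector $w(T)\in\mathbb R_{\ge0}^{\C}$. An \emph{election} is a finite list of tournaments $T_1,\dots,T_n$ on $\C$, called \emph{votes}. The winners under \emph{$w$-Approval} are the candidates $x$ that maximize $\sum_i w_x(T_i)$. If $w(T)$ is the indicator vector of $\pi(T)$, this is $\pi$-Approval.

\smallskip\noindent\textbf{Properties of Voting Correspondences.}
We use the definitions of~\cite{Yang}. A rule is \emph{monotonic} if a winner remains a winner after it is strengthened in any of the votes. It is \emph{anonymous} if the order of the votes is irrelevant, and \emph{neutral} if it commutes with renaming the candidates. It is \emph{consistent} if a common winner of two elections wins their union. It satisfies the \emph{majority criterion} if a candidate that is the source of more than half of the votes wins. Every $w$-Approval rule is anonymous and consistent.

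\smallskip\noindent\textbf{Properties of Weightings.}
A weighting $w$ is
\begin{itemize}\itemsep0pt
\item \emph{split} if $\sum_x w_x(T)=1$ for all $T$;
\item \emph{neutral} if $w_{\tau(x)}(\tau T)=w_x(T)$ for all $T$, all $x$ and all permutations $\tau$ of $\C$;
\item \emph{Condorcet consistent} if, whenever $T$ has a source, no other candidate has positive weight;
\item \emph{supported on $k$-kings} if $w_x(T)>0$ implies that $x$ is a $k$-king of $T$;
\item \emph{relatively monotonic} if, for all candidates $a$ and $x$, strengthening $a$ never decreases $w_a-w_x$.
\end{itemize}
An equivalent form of the last property is that weakening $b$ never decreases $w_x-w_b$. It is enough to check it for reversals of a single arc. Note that a weighting supported on $k$-kings is Condorcet consistent.

\section{Axiomatic Properties}

We first translate monotonicity of the rule into a property of the weighting.

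\begin{lemma}\label{lem:criterion}
If $w$ is relatively monotonic, then $w$-Approval is monotonic. The converse holds if $w$ is neutral or Condorcet consistent.
\end{lemma}

\begin{proof}
The first statement follows by summing over the votes. For the converse, suppose that $T'$ arises from $T$ by strengthening $a$, and that this decreases $w_a-w_x$ by $\eta>0$.

For each candidate $y$ there is an election $\mathcal E_y$ in which all other candidates tie and $y$ leads them by some $\gamma_y>0$. If $w$ is Condorcet consistent, take one vote with source $y$. If $w$ is neutral, note that one of $w(T)$ and $w(T')$ is not a constant vector. Choose a candidate $z$ of largest weight in that tournament, and take the images of the tournament under all permutations that map $z$ to $y$.

Start with $N>\gamma_a/\eta$ copies of $T$. Add copies of $\mathcal E_x$ until $x$ is the unique winner. Then add copies of $\mathcal E_a$ until $a$ is a winner for the first time. Now $a$ leads $x$ by less than $\gamma_a$. Replacing the $N$ initial votes by $T'$ puts $x$ strictly ahead of $a$, so $w$-Approval is not monotonic.
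\end{proof}

The next lemma collects two facts on which all our negative results rely. Define the \emph{symmetrization} of $w$ by $\bar w_x(T)=\frac1{m!}\sum_\tau w_{\tau(x)}(\tau T)$.

\begin{lemma}\label{lem:tools}
Let $w$ be relatively monotonic.
\begin{enumerate}\itemsep0pt
\item[(a)] If $T'$ arises from $T$ by weakening $b$, then $w_x(T)\le w_x(T')+w_b(T)$ for all $x$.
\item[(b)] The weighting $\bar w$ is neutral and relatively monotonic. If $w$ is split or is supported on $k$-kings, then so is $\bar w$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), we have $w_x(T)-w_b(T)\le w_x(T')-w_b(T')\le w_x(T')$. In (b), neutrality holds by construction. The other properties are preserved by renaming the candidates and by averaging.
\end{proof}

We now define our rules. Let $d\in\{0,\dots,m-1\}$. A \emph{leader} of a set $Y\subseteq\C$ is a member of $Y$ with at most $d$ inneighbors outside $Y$. Put
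\[
v^d_T(Y)=\begin{cases}1&\text{if $Y$ is dominating in $T$ and has a leader,}\\ 0&\text{otherwise.}\end{cases}
\]
We have $v^d_T(\emptyset)=0$ and $v^d_T(\C)=1$, and $v^d_T(Y)$ does not decrease when $Y$ grows. So if the candidates are added one at a time, exactly one of them, the \emph{pivot}, changes the value from $0$ to $1$. Let $\sigma^d_x(T)$ be the probability that $x$ is the pivot of a uniformly random order. Explicitly,
\begin{equation}\label{eq:shapley}
\sigma^d_x(T)=\sum_{Y\subseteq\C\setminus\{x\}}p_{|Y|}\bigl(v^d_T(Y\cup\{x\})-v^d_T(Y)\bigr),
\qquad p_k=\frac{k!\,(m-1-k)!}{m!}.
\end{equation}
For $d=m-1$ every member of $Y$ is a leader, and we obtain the weighting described in the introduction. We denote it by $\sigma$.

As an example, let $F$ be the tournament with
\begin{equation}\label{eq:F}
1\succ2,3;\qquad 2\succ3,4;\qquad 3\succ4;\qquad 4\succ1 .
\end{equation}
Its top cycle contains all four candidates. Its minimal dominating sets are $\{1,2\}$, $\{1,3\}$, $\{1,4\}$ and $\{2,4\}$, and $\sigma(F)=\frac1{12}(5,3,1,3)$.

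\begin{theorem}\label{thm:axioms}
For every $d$, the weighting $\sigma^d$ is split, neutral, Condorcet consistent and relatively monotonic. The rule $\sigma^d$-Approval is anonymous, neutral, consistent and monotonic, satisfies the majority criterion, and equals Plurality on transitive votes.
\end{theorem}

\begin{proof}
The weighting is split and neutral by definition. If $T$ has a source $z$, then $v^d_T(Y)=1$ exactly when $z\in Y$, so $z$ has weight one. This gives Condorcet consistency and the statement about Plurality. It also gives the majority criterion, because the source of more than half of the votes receives more than half of all weight.

For distinct $a$ and $x$, subtracting two instances of~\eqref{eq:shapley} yields
\begin{equation}\label{eq:diff}
\sigma^d_a(T)-\sigma^d_x(T)=\sum_{Y\subseteq\C\setminus\{a,x\}}(p_{|Y|}+p_{|Y|+1})\bigl(v^d_T(Y\cup\{a\})-v^d_T(Y\cup\{x\})\bigr).
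\end{equation}
The value of a set depends only on the arcs between the set and its complement, and it does not decrease when such an arc is turned outwards. Hence strengthening $a$ does not decrease $v^d_T(Y\cup\{a\})$ and does not increase $v^d_T(Y\cup\{x\})$. So $\sigma^d$ is relatively monotonic, and Lemma~\ref{lem:criterion} applies.
\end{proof}

Yang also considers a strong form of Pareto optimality: if $a\succ b$ in all votes and $b$ wins, then $a$ wins. This condition makes all candidates tie in an election with one strongly connected vote, so it demands the very indecision that we want to avoid. The example $F$ shows that $\sigma$-Approval does not satisfy it in general.

\section{Support of Monotonic Weightings}

In this section we determine the least $k$ for which a monotonic rule can be supported on $k$-kings. We begin with the positive part.

\begin{theorem}\label{thm:three}
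The weighting $\sigma$ is supported on $3$-kings and gives positive weight to every king. For every $d$, the weighting $\sigma^d$ is supported on $4$-kings.
\end{theorem}

\begin{proof}
Fix $T$ and a candidate $y$. Let $R_k$ be the set of candidates, including $y$, that $y$ reaches in at most $k$ steps. A candidate outside $R_{k+1}$ beats all members of $R_k$.

If $y$ is a king, then $R_1$ is dominating and $R_1\setminus\{y\}$ is not. Thus $\sigma_y(T)>0$.

Suppose that $y$ is not a $3$-king, and choose $z\notin R_3$. Let $y\notin Y$ and let $Y\cup\{y\}$ be dominating. This set contains $z$ or an inneighbor of $z$, so $Y$ contains a candidate $r\notin R_2$. As $r$ beats $y$ and everyone whom $y$ beats, $Y$ is dominating. Thus $\sigma_y(T)=0$.

Finally, suppose that $y$ is not a $4$-king, that $y\notin Y$, and that $v^d_T(Y\cup\{y\})=1$. By the same argument, $Y$ is dominating and contains a candidate $r\notin R_3$. Let $\ell$ be a leader of $Y\cup\{y\}$. If $\ell\notin R_1$, then $\ell\in Y$ and $\ell$ beats $y$, so $\ell$ is a leader of $Y$. If $\ell\in R_1$, then $R_2$ contains $y$, $\ell$ and everyone whom $\ell$ beats. The inneighbors of $r$ lie outside $R_2$, so they are inneighbors of $\ell$ and differ from $y$. Hence $r$ is a leader of $Y$. In both cases $v^d_T(Y)=1$, and so $\sigma^d_y(T)=0$.
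\end{proof}

Formula~\eqref{eq:shapley} has exponentially many terms. If the votes need not be split, then $m^{O(\log m)}$ terms suffice: take $d=m-1$, and replace $p_k$ by $1$ for $k\le\log_2m$ and by $0$ otherwise. The resulting vector is nonzero, because every tournament has a dominating set of at most $\log_2m+1$ candidates. Identity~\eqref{eq:diff} and the argument for $3$-kings remain valid. The majority criterion also survives, since a source receives the largest weight possible in any vote while its rivals receive nothing.

We next show that three steps cannot be reduced to two.

\begin{theorem}\label{thm:two}
There is a weighting $w$ supported on kings such that $w$-Approval is monotonic if and only if $m\le5$.
\end{theorem}

\begin{proof}
Let $m\ge6$ and suppose that $w$ exists. By Lemmas~\ref{lem:criterion} and~\ref{lem:tools}(b), we may assume that $w$ is relatively monotonic and neutral.

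Given a tournament $H$ on at most $m$ candidates, pad it to size $m$ with a transitive tournament whose members lose to all of $H$. The kings of the padded tournament are the kings of $H$. We write $w(H)$ for its weight vector. By neutrality, this does not depend on the names of the added candidates, and it respects isomorphisms. Weakening a candidate $b$ of $H$ until it loses to the rest of $H$ gives the padding of $H-b$. So Lemma~\ref{lem:tools}(a) shows that
\begin{equation}\label{eq:delete}
w_b(H)=0\quad\Longrightarrow\quad w_x(H)\le w_x(H-b)\ \text{ for all $x$ in $H-b$.}
\end{equation}

\textbf{Four candidates.}
Candidate $3$ is not a king of the tournament $F$ in~\eqref{eq:F}. Write $w(F)=(\alpha,\beta,0,\delta)$. We get $F$ from the transitive order $1,2,3,4$ by strengthening $4$. In that order $2$ and $4$ both have weight zero, so $\delta\ge\beta$. Now strengthen $4$ further by reversing $2\succ4$. The result is a copy of $F$ in which $(4,1,2,3)$ play the roles of $(1,2,3,4)$. The difference $w_4-w_3$ changes from $\delta$ to $\alpha-\delta$. Therefore
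\[
\alpha\ge2\delta\ge2\beta .
\]

\textbf{Five candidates.}
Let $Q$ be the tournament with
\[
p\succ r,s,t;\qquad q\succ p,t;\qquad r\succ q,s;\qquad s\succ q,t;\qquad t\succ r .
\]
We claim that only $p$ and $q$ can have positive weight in $Q$. Candidate $t$ does not reach $p$ in two steps, so $w_t(Q)=0$. The tournament $Q-t$ is a copy of $F$ with $(p,r,s,q)$ in the roles of $(1,2,3,4)$. By~\eqref{eq:delete}, $w_s(Q)=0$. The tournament $Q-s$ is a copy of $F$ with $(q,p,t,r)$ in these roles. By~\eqref{eq:delete} again, $w_p(Q)\le\beta$. Finally, reversing $t\succ r$ strengthens $r$ and turns the padding of $Q$ into that of $Q-t$. Thus $w_r(Q)-w_p(Q)\le\beta-\alpha$. It follows that $w_r(Q)\le2\beta-\alpha\le0$, which proves the claim.

\textbf{Six candidates.}
Let $H$ arise from $Q$ by adding a candidate $u$ that beats $p$ and loses to $q,r,s,t$. As $u$ does not reach $q$ in two steps, $w_u(H)=0$. By~\eqref{eq:delete} and the claim, $r$, $s$ and $t$ have weight zero in $H$. The tournament $H-s$ is a copy of $Q$ with $(q,r,p,t,u)$ in the roles of $(p,q,r,s,t)$. Hence $w_p(H)\le w_p(H-s)=0$. In $H-p$, candidate $q$ does not reach $s$ in two steps. Hence $w_q(H)\le w_q(H-p)=0$. So $w(H)$ is the zero vector, a contradiction.

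\textbf{At most five candidates.}
Let $m\le5$, and let $e_x$ be the unit vector of $x$. If $T$ has a source $z$, put $w(T)=2e_z$. Otherwise put
\[
w(T)=\sum_{u}(e_u+e_{u^-}),
\]
where $u$ ranges over the candidates with exactly one inneighbor $u^-$. Both $u$ and $u^-$ are kings, since $u^-$ is not a source. No weight exceeds $2$, since two candidates cannot have the same unique inneighbor. The sum is empty only if $m=5$ and all scores are $2$. In that case we give weight one to everyone. All candidates are then kings, and no difference of weights is affected, so we may ignore this adjustment.

Let $T'$ arise from $T$ by changing $b\succ a$ to $a\succ b$. We check that nobody gains more than $a$. If $a$ is the source of $T'$, then $a$ does not lose and nobody else gains. If $T'$ has another source, nothing changes. If only $T$ has a source, then it is $b$, which does not gain, while $a=b^-$ gains at least $1$. Should some $x\notin\{a,b\}$ gain $2$, then $x=u^-$ in $T'$ for some $u\ne b$ that $b$ does not beat. So $u=a$, and $a$ gains $2$ as well. If neither tournament has a source, then the only possible changes are that the term of $a$ appears and that the term of $b$ disappears. The former contains $e_a$ and the latter does not. Thus $w$ is relatively monotonic, and Lemma~\ref{lem:criterion} applies.
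\end{proof}

\section{Concentration of Split Votes}

We now ask how much of its single point a typical vote can give to its best candidates. Throughout this section $T$ is a uniformly random tournament and $m\to\infty$. For a split weighting $w$, let
\[
\share(w)=\E\sum_{x\in CO(T)}w_x(T).
\]

Both upper bounds below use the following operation. Let $B=(b_1,\dots,b_j)$ be a sequence of distinct candidates. Starting from $T_0=T$, obtain $T_i$ from $T_{i-1}$ by weakening $b_i$ until it loses to everyone outside $\{b_1,\dots,b_i\}$. We write $T^B=T_j$. For given $B$, this tournament depends only on the arcs of $T$ between candidates outside $B$. If $w$ is relatively monotonic, then Lemma~\ref{lem:tools}(a) gives
\begin{equation}\label{eq:demote}
w_x(T)\le w_x(T^B)+\sum_{i=1}^j w_{b_i}(T_{i-1}).
\end{equation}
If $w$ is neutral and split, then for fixed $B$ and $x\notin B$ symmetry gives
\begin{equation}\label{eq:mean}
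\E\,w_x(T^B)\le\frac1{m-j}.
\end{equation}

\subsection{Weight of the Copeland Set}

Let $L=\sqrt{m\ln m}$, and let $M_x=2s_x-(m-1)$ be the \emph{margin} of $x$, its wins minus its losses. We use two standard estimates for a sum $S_N$ of $N$ independent uniform signs. Hoeffding's inequality says that $\Pr[S_N\ge t]\le e^{-t^2/(2N)}$ for $t\ge0$. For fixed $c>0$, $N=(1+o(1))m$ and $t=(c+o(1))L$, Stirling's formula gives
\begin{equation}\label{eq:tail}
\Pr[S_N\ge t]=m^{-c^2/2+o(1)} .
\end{equation}
We also use Huber's inequality~\cite{Huber}, $\Pr[M_y<t\text{ for all }y]\le\prod_y\Pr[M_y<t]$. Together with~\eqref{eq:tail} it shows that
\begin{equation}\label{eq:max}
\Pr\bigl[\max_y M_y<cL\bigr]\le\exp(-m^{\Omega(1)})\qquad\text{for every fixed }0<c<\sqrt2 .
\end{equation}

The idea of the upper bound is as follows. A Copeland winner has margin about $\sqrt2L$. By sending about $(\sqrt2-1)L$ of the candidates it beats to the bottom, we make it one of about $\sqrt m$ equally good candidates, which have to divide one point among them. The next lemma shows that each of these steps costs it only about $1/m$.

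\begin{lemma}\label{lem:swap}
Let $w$ be split and relatively monotonic. Fix $x$, a set $U\subseteq\C\setminus\{x\}$, an integer $1\le k\le|U|$, and all arcs other than those between $x$ and $U$. Let the members of $U$ beaten by $x$ form a uniformly random $k$-subset $N$, and let $b$ be uniform in $N$. Then the expected weight of $b$ is at most $1/|U|$.
\end{lemma}

\begin{proof}
This is clear for $k=|U|$. Otherwise let $H$ be the tournament so obtained, and let $b'$ be uniform in $U\setminus N$. Form $H'$ by reversing the arcs $x\succ b$ and $b'\succ x$. This strengthens $b$ and weakens $b'$, so
\[
w_b(H)-w_{b'}(H)\le w_b(H')-w_{b'}(H').
\]
The triples $(H',b',b)$ and $(H,b,b')$ have the same distribution, so the two sides have opposite expectations. Hence $\E\,w_b(H)\le\E\,w_{b'}(H)$. The lemma follows from $k\,\E\,w_b(H)+(|U|-k)\,\E\,w_{b'}(H)\le1$.
\end{proof}

\begin{theorem}\label{thm:share}
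Let $w$ be a split weighting that is neutral or Condorcet consistent. If $w$-Approval is monotonic, then
\[
\share(w)\le(\sqrt2-1+o(1))\sqrt{\frac{\ln m}{m}},
\]
where the error term does not depend on $w$. There is a choice of $d=d(m)$ with $\share(\sigma^d)\ge(\sqrt2-1-o(1))\sqrt{\ln m/m}$.
\end{theorem}

\begin{proof}
Fix $0<\varepsilon<1/10$ and let $m$ be large.

\textbf{Upper bound.}
Symmetrization does not change $\share(w)$. By Lemmas~\ref{lem:criterion} and~\ref{lem:tools}(b), we may therefore assume that $w$ is relatively monotonic and neutral. Fix a candidate $x$, and let $\mu$ be the largest score in $T-x$. It is independent of $s_x$. Consider the events
\[
A=\{s_x\ge\mu\},\qquad I=\{(\sqrt2-\varepsilon/4)L\le M_x\le3L\}.
\]
If $x\in CO(T)$, then $A$ occurs. By~\eqref{eq:max} and Hoeffding's inequality, the largest margin lies outside the range in $I$ with probability $o(1/m)$. Neutrality thus gives
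\begin{equation}\label{eq:start}
\share(w)\le m\,\E\bigl[w_x(T)\mathbf 1_{A\cap I}\bigr]+o(1/m).
\end{equation}
Uniformly over the scores $k$ allowed by $I$, we have $\Pr[s_x=k]=(1+o(1))\Pr[s_x=k+2]$. Moreover, $s_x\ge\mu+2$ implies $CO(T)=\{x\}$, an event of probability at most $1/m$. So
\begin{equation}\label{eq:A}
\Pr[A\cap I]\le(1+o(1))/m .
\end{equation}

On the event $I$, put $M^*=\lfloor(1-\varepsilon)L\rfloor$ and $j=M_x-M^*$, so that $0<j\le3L<s_x$. Let $B=(b_1,\dots,b_j)$ be a uniformly random sequence of distinct candidates beaten by $x$. Condition on $T-x$, on $s_x$ and on $b_1,\dots,b_{i-1}$. In $U=\C\setminus\{x,b_1,\dots,b_{i-1}\}$, the candidates beaten by $x$ then form a uniformly random subset of size $s_x-i+1$, and $b_i$ is uniform in this subset. All arcs of $T_{i-1}$ other than those between $x$ and $U$ are fixed. By Lemma~\ref{lem:swap}, the conditional expectation of $w_{b_i}(T_{i-1})$ is at most $1/(m-i)$. Since $A$, $I$ and $j$ are determined by $T-x$ and $s_x$, inequality~\eqref{eq:demote} yields
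\begin{equation}\label{eq:twoterms}
m\,\E\bigl[w_x(T)\mathbf 1_{A\cap I}\bigr]\le
m\,\E\Bigl[\frac{j}{m-j}\mathbf 1_{A\cap I}\Bigr]+m\,\E\bigl[w_x(T^B)\mathbf 1_I\bigr].
\end{equation}

We have $j\le(\sqrt2-1+2\varepsilon)L+1$ unless $M_x>(\sqrt2+\varepsilon)L$, which has probability $o(1/m)$. By~\eqref{eq:A} and $j\le3L$, the first term on the right of~\eqref{eq:twoterms} is at most $(\sqrt2-1+2\varepsilon+o(1))L/m$.

For the second term, condition on $s_x$ and $B$ only. The tournament on $\C\setminus B$ is then uniform subject to $x$ having margin $M^*$ in it. For this $B$ and any possible margin $t$, let $G(t)$ be the expectation of $w_x(T^B)$ when the tournament on $\C\setminus B$ is uniform subject to $x$ having margin $t$. Strengthening $x$ does not decrease $w_x$, because the changes of the weights sum to zero and that of $x$ is the largest. Giving $x$ one more random win therefore shows that $G$ is nondecreasing. By~\eqref{eq:mean} and~\eqref{eq:tail},
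\[
G(M^*)\le\frac{1}{(m-j)\Pr[S_{m-j-1}\ge M^*]}=m^{-1+(1-\varepsilon)^2/2+o(1)},
\]
uniformly for $j\le3L$. Hoeffding's inequality gives $m\Pr[I]\le m^{1-(\sqrt2-\varepsilon/4)^2/2}\le m^{\varepsilon/2}$. So the second term is at most
\[
m^{-1/2-\varepsilon/2+\varepsilon^2/2+o(1)}=o(L/m).
\]
Since $L/m=\sqrt{\ln m/m}$ and $\varepsilon$ is arbitrary, the upper bound follows from~\eqref{eq:start} and~\eqref{eq:twoterms}.

\textbf{Lower bound.}
Put
\[
c=\sqrt2-\varepsilon,\qquad d=\Bigl\lfloor\frac{m-1-cL}{2}\Bigr\rfloor,\qquad K=\lfloor(c-1-\varepsilon)L\rfloor .
\]
Call a set \emph{good} if it is dominating and has no leader. Consider a fixed set $Y$ of size $k$, where $2\log_2m\le k\le K$. It fails to be dominating with probability at most $m2^{-k}\le1/m$. A leader of $Y$ has margin at least $m-k-2d\ge(1+\varepsilon)L$ against the $m-k$ candidates outside $Y$. By Hoeffding's inequality, $Y$ has a leader with probability at most $Km^{-(1+\varepsilon)^2/2}=o(1)$. So $Y$ is good with probability $1-o(1)$, uniformly in $k$.

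Let $x$ be the first member of $CO(T)$ in some fixed enumeration of $\C$. By~\eqref{eq:max}, with probability $1-o(1)$ it has at most $d$ inneighbors. In a random order independent of $T$, it has exactly $k$ predecessors with probability $1/m$. Given this event, $T$ is still uniform, and the set $Y$ of predecessors is a uniform $k$-subset of $\C$ conditioned on missing $x$. That condition has probability $1-k/m\ge1/2$ for every $T$, so $Y$ is still good with probability $1-o(1)$. If $Y$ is good and $x$ has at most $d$ inneighbors, then $v^d_T(Y)=0$ and $v^d_T(Y\cup\{x\})=1$, so $x$ is the pivot. Summing over $k$ gives
\[
\share(\sigma^d)\ge(1-o(1))\frac{K-2\log_2m}{m}=(\sqrt2-1-2\varepsilon-o(1))\frac Lm .
\]
It remains to let $d(m)$ be a value of $d$ that maximizes $\share(\sigma^d)$, and to recall that $\varepsilon$ is arbitrary.
\end{proof}

\subsection{The Largest Weight}

Theorem~\ref{thm:share} leaves open the possibility that a split vote concentrates on some candidate other than a Copeland winner. We exclude this for neutral weightings, with a weaker rate.

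\begin{theorem}\label{thm:max}
If $w$ is split and neutral and $w$-Approval is monotonic, then
\[
\E\max_x w_x(T)=O\Bigl(\frac{\ln\ln m}{\sqrt{\ln m}}\Bigr).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:criterion}, $w$ is relatively monotonic. Fix $x$. Let $h(T)=1/k$ if $x$ is one of exactly $k$ candidates of largest weight, and let $h(T)=0$ otherwise. By neutrality, $\E h=1/m$ and $\E\max_y w_y=m\,\E[w_xh]$.

Put $\varepsilon=2\ln\ln m/\sqrt{\ln m}$ and $j=\lceil\varepsilon m\rceil$. We may assume that $j\le m/2$. Let $B$ be a uniformly random sequence of $j$ distinct candidates other than $x$, independent of $T$. Given $T$ and $b_1,\dots,b_{i-1}$, the candidate $b_i$ is uniform among $m-i$ candidates whose weights sum to at most one. So~\eqref{eq:demote} gives $w_x(T)\le\E_B\,w_x(T^B)+O(\varepsilon)$ for every $T$.

Let $h_B$ be the conditional expectation of $h$ given the arcs inside $\C\setminus B$. For fixed $B$, the function $w_x(T^B)$ depends only on these arcs, and by~\eqref{eq:mean} its second moment is at most $2/m$. The Cauchy--Schwarz inequality yields
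\begin{equation}\label{eq:cs}
m\,\E[w_xh]\le O(\varepsilon)+\bigl(2m\,\E_B\|h_B\|_2^2\bigr)^{1/2}.
\end{equation}

View $T$ as a vector of independent signs, one for each pair of candidates, and let $\hat h(S)$ be the Fourier coefficient of $h$ at a set $S$ of pairs. Then
\[
\E_B\|h_B\|_2^2=\sum_S\hat h(S)^2\Pr[\text{no pair in $S$ meets $B$}].
\]
Let $D=(\ln m)/4$. The hypercontractive inequality~\cite[Chapter~9]{OD} states that $\sum_S3^{-|S|}\hat h(S)^2\le\|h\|_{4/3}^2$. As $0\le h\le1$, the sets with $|S|\le D$ contribute at most $3^Dm^{-3/2}\le m^{-6/5}$. If $|S|>D$, then the pairs in $S$ contain more than $\sqrt D$ candidates other than $x$. The sequence $B$ misses all of them with probability at most $e^{-\varepsilon\sqrt D}=1/\ln m$. Since $\sum_S\hat h(S)^2\le1/m$, these sets contribute at most $1/(m\ln m)$. Substituting both estimates into~\eqref{eq:cs} completes the proof.
\end{proof}

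\section{Concluding Remarks}

We have studied approval voting with intransitive preferences when a vote may weight the candidates. Monotonicity and the majority criterion do not force a consistent rule to treat the whole top cycle alike. They are compatible with giving weight only to $3$-kings, and for $m\ge6$ monotonicity alone prevents a weighted rule from going down to kings. For split votes with neutral or Condorcet consistent weights, we have found the asymptotically exact largest expected weight of the Copeland set of a random vote. In both cases the optimum is reached by a rule that also extends Plurality and satisfies the majority criterion, so these two requirements come at no further cost.

Three questions remain open. First, we do not know a polynomial-time computable weighting that is supported on $3$-kings and gives a monotonic rule. One can sample from $\sigma^d$ in polynomial time, but our best exact bound is the quasi-polynomial one for the variant described after Theorem~\ref{thm:three}. Second, our two optimal rules are different, and it is open whether the bound of Theorem~\ref{thm:share} can be attained with support on $3$-kings. Third, we do not claim that the rate in Theorem~\ref{thm:max} is tight. It would be interesting to know whether it can be improved to a negative power of $m$.

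\end{document}
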